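# Matching Lower Bounds for Finite de Finetti Theorems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case relative entropy error in the finite de Finetti theorem is determined when the mixing measure must respect linear constraints. For the first $k$ of $n$ exchangeable random variables on $m\ge2$ letters, with $2\le k\le n/2$, the error is of order $(k^2/n)\log(1+m/n)$. When $n/k$ and $m/n$ both tend to infinity, it is asymptotic to $\frac{k(k-1)}{2n}\log(m/n)$. Consequently, under linear constraints the bound of Berta, Gavalakis and Kontoyiannis is asymptotically exact, constant included, when $k=o(n)$ and $m$ grows faster than every power of $n$. For $k=2$ and fixed $n$, the error is asymptotic to $(\log m)/n$ as $m\to\infty$. The lower bounds need no complexity-theoretic assumptions. The main one comes from an information-theoretic analysis of random linear equations over $\mathbb F_2$.

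## 1 Introduction: de Finetti's theorem under constraints

A random vector $X_1^n=(X_1,\ldots,X_n)$ is *exchangeable* when reordering its coordinates never changes its law. Here the $X_i$ take values in a finite alphabet $A$, and $\mathcal P(A)$ is the simplex of probability mass functions (p.m.f.s) on $A$. A probability measure $\mu$ on $\mathcal P(A)$ defines the mixtures $M_{k,\mu}=\int Q^k\,d\mu(Q)$.

**Theorem 1.1 (de Finetti [6]).** *If $X_1^n$ is exchangeable for every $n$, there is a unique $\mu$ such that $P_{X_1^k}=M_{k,\mu}$ for all $k$.*

For a single finite $n$ the representation is only approximate. Diaconis and Freedman [7] showed that a total variation error of $k(k-1)/(2n)$ can always be achieved.

In applications to optimisation and to non-signalling correlations, $Q$ must lie in a set

$$\mathcal C=\Big\{Q\in\mathcal P(A):\ \sum_x f_j(x)Q(x)=c_j\ \text{ for all } j\Big\}.$$

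We call an exchangeable vector *$\mathcal C$-exchangeable* if the conditional law of $X_n$ given $X_1^{n-1}$ almost surely belongs to $\mathcal C$. This is the classical case of the linear constraints of [2]. It is a linear condition on $P_{X_1^n}$, and it holds for $M_{n,\mu}$ whenever $\mu(\mathcal C)=1$. The best possible error in the constrained theorem is

$$\Delta(k,n,m)=\sup\ \inf_{\mu:\,\mu(\mathcal C)=1}D\big(P_{X_1^k}\,\big\|\,M_{k,\mu}\big),$$

where the supremum is over all alphabets with $|A|\le m$, all such sets $\mathcal C$, and all $\mathcal C$-exchangeable $X_1^n$. Here $D$ is relative entropy and logarithms are natural.

### 1.1 Information-theoretic upper bounds

Adapting an argument of Brandão and Harrow [5], Berta, Gavalakis and Kontoyiannis [3, Theorem 2.1 and Corollary 2.4] found a mixing measure with

$$D\big(P_{X_1^k}\|M_{k,\mu}\big)\le\frac{1}{n-k+1}\sum_{i=1}^kI(X_1^{i-1};X_k^n)\le\frac{k(k-1)}{2(n-k+1)}\log m. \tag{1}$$

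Their $\mu$ is the law of a predictive distribution, so it respects linear constraints. They asked whether the factor $\log m$ is needed. From the hardness results of [1], they inferred that some such factor is likely to be unavoidable for methods that can handle constraints.

Without constraints the question has been settled. Stam's sampling bound [16] and the results of [8, 11, 15] give

$$D\big(P_{X_1^k}\|M_{k,\mu}\big)\le\frac{k(k-1)}{2(n-k+1)}\min\Big\{1,\frac{m-1}{n-1}\Big\}, \tag{2}$$

so the logarithm can be removed. But $\mu$ is now the law of the empirical measure, which need not lie in $\mathcal C$. Recent upper bounds that do respect constraints, for quantum states, channels and convex bodies, appear in [12, 17, 18].

The closest earlier lower bound we know of is due to Manurangsi and Raghavendra [13]. For dense constraint satisfaction problems of arity $k$ over $q$ letters, they obtain an integrality gap $q^{1/i}$ at level $\tilde\Omega_k(i)$ of the Lasserre hierarchy. This corresponds to the dependence $(\log m)/n$ in (1) for very large alphabets, up to polylogarithmic factors in $n$ and a factor depending on $k$. Jain, Koehler and Risteski [10] proved that decorrelation by conditioning has an optimal rate for binary variables. That limits one way of constructing $\mu$, rather than all mixtures.

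### 1.2 Matching lower bounds

The purpose of this note is to find exactly how far (1) can be improved under constraints. Corollary 2.7 states that

$$\Delta(k,n,m)=(1+o(1))\,\frac{k(k-1)}{2n}\log\frac mn\qquad\text{as } n/k\to\infty \text{ and } m/n\to\infty, \tag{3}$$

for any $k\ge2$, bounded or not, and with no other relation between the parameters.

Thus, for $k=o(n)$ and $m\approx n^\beta$ with $\beta>1$, the right side of (1) can be reduced by the factor $1-1/\beta$ and no further. For $k=o(n)$ and $\log m/\log n\to\infty$, both inequalities in (1) are asymptotically equalities for our examples, even with the best $\mu$ supported on $\mathcal C$.

Corollary 2.8 gives the order for every alphabet size:

$$\Delta(k,n,m)\asymp\frac{k^2}{n}\log\Big(1+\frac mn\Big),\qquad m\ge2,\quad 2\le k\le n/2. \tag{4}$$

In the same range the unconstrained error is of order $(k^2/n)\min\{1,m/n\}$, by (2) and Example 1. So constraints cost a constant factor when $m=O(n)$, and a factor of order $\log(m/n)$ beyond that. Finally, Proposition 2.9 treats $k=2$ with $n$ fixed. There the coefficient $1/(n-1)$ of $\log m$ in (1) can be replaced by $1/n$, which is optimal.

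The main work is the lower bound in (3). We form a random system of linear equations in $N\gg n$ blocks of variables, and give every $n$ blocks a distribution of solutions in a consistent way. The method of extending only those equations that have short derivations is due to Grigoriev [9] and Schoenebeck [14]. We adapt it to work up to the point where the equations use almost all the degrees of freedom of a block. We then show that any mixture pays asymptotically one full bit for each equation seen by a sample of size $k$. The upper bound in (3) is a short refinement of the argument of [3].

All our results concern relative entropy. Apart from Proposition 2.9, we do not find the leading constant when $n/k$ or $m/n$ stays bounded.

## 2 Optimal finite de Finetti theorems

### 2.1 A lower bound under a marginal constraint

We start with some notation. Let $[N]=\{1,\ldots,N\}$, let $B$ be a finite set, and take $A=[N]\times B$. We call the two coordinates of a letter its *question* and its *answer*. The only constraint we need is that the question be uniform:

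$$\mathcal U=\big\{Q\in\mathcal P(A):\ Q(\{s\}\times B)=1/N\ \text{ for all } s\in[N]\big\}.$$

An *assignment* is an element of $B^{[N]}$. Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $[N]$, and write $S=\{\xi_1,\ldots,\xi_k\}$ for the set of the first $k$ values.

We will use the Donsker–Varadhan inequality: for p.m.f.s $P,P'$ and any $f$ with values in $[-\infty,\infty)$,

$$\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f. \tag{5}$$

Throughout this subsection $k\ge2$, and asymptotic notation refers to the limit $\min\{n/k,m/n\}\to\infty$. Our main result is the following.

**Theorem 2.1 (The cost of a uniform marginal).** *There are an alphabet $A=[N]\times B$ with $|A|\le m$ and a $\mathcal U$-exchangeable vector $X_1^n$ such that*

$$\inf_{\mu:\,\mu(\mathcal U)=1}D\big(P_{X_1^k}\|M_{k,\mu}\big)\ge(1-o(1))\,\frac{k(k-1)}{2n}\log\frac mn.$$

The proof uses four lemmas. The first turns local distributions into an exchangeable vector. The second provides a system of equations, the third solves it locally, and the fourth bounds the cost of imitating the local solutions with a global assignment.

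Call a family of p.m.f.s $\pi_T$ on $B^T$, indexed by the sets $T\subset[N]$ with $|T|\le n$, *consistent* if $\pi_{T'}$ is the marginal of $\pi_T$ whenever $T'\subset T$.

**Lemma 2.2.** *Let $\{\pi_T\}$ be consistent, and let $G_T\subset B^T$ satisfy $\pi_T(G_T)=1$. There is a $\mathcal U$-exchangeable $X_1^n$ with the following property. For every $\mu$ with $\mu(\mathcal U)=1$, there is a random assignment $\tau$ such that*

$$D\big(P_{X_1^k}\|M_{k,\mu}\big)\ge\mathbb E\log\frac1{\theta(S)},\qquad\text{where }\ \theta(T)=\Pr(\tau|_T\in G_T).$$

*Proof.* Given $\xi_1^n$, draw $a\sim\pi_{\{\xi_1,\ldots,\xi_n\}}$ and set $X_i=(\xi_i,a_{\xi_i})$. This vector is exchangeable. By consistency, the conditional law of $X_1^{n-1}$ given $\xi_1^n$ does not depend on $\xi_n$. Hence $\xi_n$ is independent of $X_1^{n-1}$, and $X_1^n$ is $\mathcal U$-exchangeable.

To define $\tau$, draw $Q\sim\mu$, and then draw $\tau_s\sim Q(\cdot|s)$ independently for $s\in[N]$.

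Under both $P_{X_1^k}$ and $M_{k,\mu}$ the questions are independent and uniform. For each question in $S$, record the answer given at its first occurrence. Conditional on the questions, this record has law $\pi_S$ under $P_{X_1^k}$. Under $M_{k,\mu}$ it has the law of $\tau|_S$, because the questions are independent of $Q$. It therefore lies in $G_S$ with conditional probabilities $1$ and $\theta(S)$, respectively. The claim follows by data processing. ∎

Now fix $\epsilon\in(0,1/4)$; implied constants may depend on it. Set

$$d=\Big\lfloor(1-\epsilon)\log_2\frac mn\Big\rfloor,\qquad u=\lceil\epsilon n\rceil,\qquad w=n+2u,\qquad\rho=\frac{(1-2\epsilon)d}{w},$$

$$\kappa=1+\rho k,\qquad\lambda=\sqrt{\kappa d},\qquad N=n\lceil e^{2\lambda}\rceil,\qquad B=\mathbb F_2^d.$$

Since $d\to\infty$ and $\kappa/d\le1/d+k/n\to0$, we have

$$\lambda\to\infty,\qquad\kappa=o(\lambda),\qquad\lambda=o(d). \tag{6}$$

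In particular, eventually $w\le N$ and $|A|=N2^d\le m$.

We consider a finite system $\mathcal E$ of equations in unknowns $a_1,\ldots,a_N\in\mathbb F_2^d$. Each $e\in\mathcal E$ has two distinct *ends* $s,t\in[N]$, and reads

$$\langle\alpha_{e,s},a_s\rangle+\langle\alpha_{e,t},a_t\rangle=b_e,$$

with $\alpha_{e,s},\alpha_{e,t}\in\mathbb F_2^d$ and $b_e\in\mathbb F_2$. Several equations may have the same ends. The vector $b\in\mathbb F_2^{\mathcal E}$ will be chosen last. Write $\mathcal E(T)$ for the set of equations with both ends in $T$, and $\deg_T(s)$ for the number of these with an end at $s$.

We identify subsets $y\subset\mathcal E$ with vectors in $\mathbb F_2^{\mathcal E}$. Adding the equations in $y$ gives $\langle\partial y,a\rangle=\langle y,b\rangle$, where

$$(\partial y)_s=\sum_{e\in y:\ s\text{ is an end of }e}\alpha_{e,s}.$$

Let $V(y)$ be the set of ends of equations in $y$. Let $Z(y)=\{s\in V(y):(\partial y)_s=0\}$ be the set of ends that cancel in the sum.

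There will be about $\rho$ equations for each pair of questions. Among $n$ typical questions, each then meets about $\rho n<d$ equations, few enough to be solved. The whole system is heavily overdetermined.

**Lemma 2.3.** *Eventually, the ends and coefficients can be chosen so that:*

*(i) $g:=\mathbb E|\mathcal E(S)|=(1+o(1))\,\rho\,k(k-1)/2$;*

*(ii) $\mathbb E\sum_{s\in S}\deg_S(s)^2\le2k(k-1)\rho\kappa$;*

*(iii) $|\mathcal E(U)|\le du$ whenever $|U|=u$;*

*(iv) $|Z(y)|<u$ whenever $|V(y)|\le w$.*

*The expectations here are over $S$ only.*

*Proof.* Give each pair of questions an independent Poisson($\rho$) number of equations. Choose all the vectors $\alpha_{e,s}$ independently and uniformly.

The number $|\mathcal E|$ is Poisson with mean $\rho\binom N2\to\infty$, so it is $(1+o(1))\rho N^2/2$ with probability tending to one. Two given questions both belong to $S$ with probability between $k(k-1)N^{-2}(1-2/N)^{k-2}$ and $k(k-1)N^{-2}$. As $k/N\to0$, this gives (i).

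Given $S$, each $\deg_S(s)$ is Poisson with mean at most $(k-1)\rho$, so its second moment is at most $(k-1)\rho\kappa$. By Markov's inequality, (ii) holds with probability at least $1/2$.

Next consider pairs $U\subset W\subset[N]$ with $|U|=u$ and $|W|=w$. By (6), their number is at most

$$\binom Nw2^w\le(2eN/n)^w=e^{O(\lambda n)}=e^{o(du)}.$$

Let $\mathcal E(U,W)$ consist of the equations in $\mathcal E(W)$ with an end in $U$. Its size is Poisson with mean at most $\rho uw=(1-2\epsilon)du$. By the Chernoff bound, it exceeds $(1-\epsilon)du$ with probability at most $e^{-\epsilon^2du/2}$. So, with probability tending to one,

$$|\mathcal E(U,W)|\le(1-\epsilon)du\quad\text{for all such pairs}. \tag{7}$$

This implies (iii).

Condition on the ends of the equations, and suppose (7) holds. If $y$ violates (iv), choose $U\subset Z(y)$ and $W\supset V(y)$ of sizes $u$ and $w$, and put $y'=y\cap\mathcal E(U,W)$. Then $U\subset V(y')$, and $(\partial y')_s=0$ for all $s\in U$.

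For fixed $U$ and $y'$ with $U\subset V(y')$, the vectors $(\partial y')_s$, $s\in U$, are nonempty sums over disjoint families of independent uniform vectors. They all vanish with probability $2^{-du}$. Hence (iv) fails with conditional probability at most

$$e^{o(du)}\,2^{(1-\epsilon)du}\,2^{-du}\to0.$$

All four properties therefore hold together with positive probability. ∎

Fix such a system. For $|T|\le n$, define

$$Y_T=\big\{y\in\mathbb F_2^{\mathcal E}:\ \partial y\text{ vanishes outside }T,\ \text{ and }|Z(y)|<u\big\}.$$

**Lemma 2.4.** *Each $Y_T$ is a linear space, and $\dim Y_\emptyset\le du$. For every $b\in Y_\emptyset^\perp$ there is a consistent family $\{\pi_T\}$ in which each $\pi_T$ is supported on solutions of $\mathcal E(T)$.*

*Proof.* Clearly $0\in Y_T$. If $y,y'\in Y_T$, then $V(y+y')\subset T\cup Z(y)\cup Z(y')$, a set of size at most $w$. By (iv), $|Z(y+y')|<u$, so $y+y'\in Y_T$.

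If $y\in Y_\emptyset$, then $V(y)=Z(y)$ has fewer than $u$ elements, so $|y|\le du$ by (iii). A linear space of dimension $j$ contains a vector with at least $j$ nonzero coordinates. Hence $\dim Y_\emptyset\le du$.

Let $b\in Y_\emptyset^\perp$. Every $y\in Y_T$ with $\partial y=0$ lies in $Y_\emptyset$, and so has $\langle y,b\rangle=0$. The affine space

$$\{a\in B^T:\ \langle\partial y,a\rangle=\langle y,b\rangle\ \text{ for all }y\in Y_T\}$$

is therefore nonempty. Let $\pi_T$ be uniform on it. Each single equation of $\mathcal E(T)$ belongs to $Y_T$ by (iv), so it holds $\pi_T$-almost surely.

For consistency we compare Fourier coefficients. For $z\in B^T$,

$$\mathbb E_{\pi_T}(-1)^{\langle z,a\rangle}=\begin{cases}(-1)^{\langle y,b\rangle},&\text{if }z=\partial y\text{ with }y\in Y_T,\\0,&\text{if }z\notin\partial Y_T.\end{cases}$$

Suppose $z$ vanishes outside $T'\subset T$. Then a vector $y$ with $\partial y=z$ belongs to $Y_T$ if and only if it belongs to $Y_{T'}$. So the marginal of $\pi_T$ on $T'$ has the same Fourier coefficients as $\pi_{T'}$. ∎

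The next lemma is the key step. It applies whether the expected number $g$ of equations in the sample is much smaller than one or much larger than $k$.

**Lemma 2.5.** *There is a $b\in Y_\emptyset^\perp$ with the following property. If a random assignment $\sigma$, jointly distributed with $S$, almost surely satisfies $\mathcal E(S)$, then*

$$I(\sigma;S)\ge(1-o(1))\,g\log2,$$

*uniformly over all such joint distributions.*

*Proof.* Let $p=\lfloor e^{-\lambda}N^2/k^2\rfloor$, which tends to infinity. Since $g\asymp\rho k^2$, $\rho\asymp d/n$ and $N/n\ge e^{2\lambda}$, the product $pg$ is at least a constant times $e^\lambda dN$. Thus

$$dN=o(pg). \tag{8}$$

*Step 1: Choice of $b$.* Let $b$ be uniform on $Y_\emptyset^\perp$. A fixed assignment satisfies a fixed set $\Gamma\subset\mathcal E$ with probability at most $2^{\dim Y_\emptyset-|\Gamma|}$. There are $2^{dN}$ assignments, and $\dim Y_\emptyset\le dN$. So $\Gamma$ has a solution with probability at most $2^{2dN-|\Gamma|}$.

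Now let $\Gamma=\mathcal E(T_1)\cup\cdots\cup\mathcal E(T_p)$, where the $T_j$ are independent copies of $S$. By averaging, we can fix $b\in Y_\emptyset^\perp$ such that

$$\mathbb E\big[2^{|\Gamma|}\,\mathbf 1\{\Gamma\text{ has a solution}\}\big]\le2^{2dN}. \tag{9}$$

*Step 2: Many samples with a common solution.* Let $\sigma$ be as in the statement and write $I=I(\sigma;S)$. We may assume that $I\le g$. Given $\sigma$, draw $S_1,\ldots,S_p$ independently from $P_{S|\sigma}$, and put

$$\Gamma_j=\mathcal E(S_1)\cup\cdots\cup\mathcal E(S_j),\qquad\Gamma_0=\emptyset.$$

The system $\Gamma_p$ always has a solution, namely $\sigma$. By convexity,

$$D\big(P_{S_1^p}\|P_S^p\big)\le\mathbb E\,D\big(P_{S|\sigma}^p\|P_S^p\big)=pI.$$

Applying (5), with $e^f$ the random variable in (9), gives

$$(\log2)\,\mathbb E|\Gamma_p|\le pI+2dN\log2. \tag{10}$$

*Step 3: The samples share few equations.* For $\Gamma\subset\mathcal E$, let $\nu(\Gamma,T)$ be the largest number of equations in $\Gamma\cap\mathcal E(T)$ whose pairs of ends are disjoint. Any $2i$ given distinct questions all lie in $S$ with probability at most $(k/N)^{2i}$. Hence, for fixed $\Gamma$,

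$$\mathbb E\,e^{\lambda\nu(\Gamma,S)}\le\sum_{i\ge0}e^{\lambda i}\,\frac{|\Gamma|^i}{i!}\Big(\frac kN\Big)^{2i}=\exp\Big(\frac{e^\lambda k^2|\Gamma|}{N^2}\Big)\le e^{|\Gamma|/p}.$$

Write $\nu_j=\nu(\Gamma_{j-1},S_j)$. Apply (5) conditionally on $\Gamma_{j-1}$, with reference law $P_S$, and take expectations:

$$\lambda\,\mathbb E\nu_j\le I(\Gamma_{j-1};S_j)+\frac{\mathbb E|\Gamma_{j-1}|}{p}\le I+g\le2g.$$

The middle inequality holds because $\Gamma_{j-1}$ and $S_j$ are conditionally independent given $\sigma$, and each $S_i$ has the law of $S$.

By maximality, every equation in $\Gamma_{j-1}\cap\mathcal E(S_j)$ meets one of the $2\nu_j$ ends of a largest disjoint family. Summing the degrees of these ends and using the Cauchy–Schwarz inequality,

$$|\Gamma_{j-1}\cap\mathcal E(S_j)|\le\Big(2\nu_j\sum_{s\in S_j}\deg_{S_j}(s)^2\Big)^{1/2}.$$

A second application of Cauchy–Schwarz, with (i), (ii) and (6), yields

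$$\mathbb E|\Gamma_{j-1}\cap\mathcal E(S_j)|\le\Big(\frac{4g}{\lambda}\cdot2k(k-1)\rho\kappa\Big)^{1/2}=O\big(g\sqrt{\kappa/\lambda}\big)=o(g),$$

uniformly in $j$. Therefore

$$\mathbb E|\Gamma_p|=\sum_{j=1}^p\big(g-\mathbb E|\Gamma_{j-1}\cap\mathcal E(S_j)|\big)=(1-o(1))\,pg.$$

Substituting this into (10) and using (8) completes the proof. ∎

*Proof of Theorem 2.1.* Take $b$ from Lemma 2.5 and $\{\pi_T\}$ from Lemma 2.4. Let $G_T$ be the set of solutions of $\mathcal E(T)$, and let $X_1^n$ be the vector given by Lemma 2.2.

Consider any $\mu$ supported on $\mathcal U$ for which the relative entropy is finite, with the corresponding $\tau$ and $\theta$. Then $\theta(S)>0$ almost surely. Given $S=T$, let $\sigma$ have the law of $\tau$ conditioned on $\tau|_T\in G_T$. Then $\sigma$ satisfies $\mathcal E(S)$, and

$$I(\sigma;S)\le\mathbb E\,D\big(P_{\sigma|S}\|P_\tau\big)=\mathbb E\log\frac1{\theta(S)}\le D\big(P_{X_1^k}\|M_{k,\mu}\big).$$

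By Lemma 2.5 and (i), the left side is at least

$$(1-o(1))\,\frac{k(k-1)}2\,\rho\log2=(1-o(1))\,\frac{(1-\epsilon)(1-2\epsilon)}{1+2\epsilon}\cdot\frac{k(k-1)}{2n}\log\frac mn.$$

Since $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎

### 2.2 Explicit rates

For a $\mathcal C$-exchangeable vector, let $h_j=H(X_{j+1}|X_1^j)$ for $0\le j\le n-1$. This sequence is nonincreasing. Let $\mu_j$ be the law of the random p.m.f. $P_{X_{j+1}|X_1^j}$. By exchangeability, this p.m.f. is an average of conditional laws of $X_n$ given $X_1^{n-1}$, so $\mu_j(\mathcal C)=1$. The same observation shows that $\Delta(k,n,m)$ is nonincreasing in $n$.

As in [3], convexity and the chain rule give, for $0\le j\le n-k$,

$$D\big(P_{X_1^k}\|M_{k,\mu_j}\big)\le\mathbb E\,D\big(P_{X_{j+1}^{j+k}|X_1^j}\,\big\|\,P^k_{X_{j+1}|X_1^j}\big)=\sum_{i=1}^{k-1}(h_j-h_{j+i}). \tag{11}$$

Averaging over all $j$ gives the right side of (1). We do better by leaving out the smallest and largest values of $j$.

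**Proposition 2.6.** *For all integers $2\le k\le n$ and $1\le r\le(n-k+2)/2$,*

$$\Delta(k,n,m)\le\frac{k(k-1)}{2(n-k-2r+3)}\log\Big(1+\frac{m-1}r\Big).$$

*Proof.* Sum (11) over the $n-k-2r+3$ indices $r-1\le j\le n-k-r+1$. For each $i$, telescoping and monotonicity show that the terms $h_j-h_{j+i}$ sum to at most $i(h_{r-1}-h_{n-r})$. It therefore suffices to prove that

$$h_{r-1}-h_{n-r}\le\log\frac{r-1+m}r. \tag{12}$$

Let $L(x)$ be the number of occurrences of $x$ in $X_1^r$. Laplace's add-one predictor, based on $X_1^{r-1}$, gives the letter $X_r$ probability $L(X_r)/(r-1+|A|)$. Hence

$$h_{r-1}\le\mathbb E\log\frac{r-1+m}{L(X_r)}.$$

Given $L$ and $X_{r+1}^n$, the p.m.f. of $X_r$ is $L/r$, by exchangeability. Hence

$$h_{n-r}=H(X_r|X_{r+1}^n)\ge H(X_r|X_{r+1}^n,L)=\mathbb E\log\frac r{L(X_r)}.$$

Subtracting gives (12). ∎

The choice $r=1$ recovers the right side of (1). Choosing $r$ proportional to $n$ matches Theorem 2.1.

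**Corollary 2.7 (Exact asymptotics).** *If $k\ge2$, $n/k\to\infty$ and $m/n\to\infty$, then*

$$\Delta(k,n,m)=(1+o(1))\,\frac{k(k-1)}{2n}\log\frac mn.$$

*Proof.* The lower bound is Theorem 2.1. For the upper bound, take $r=\lceil\epsilon n\rceil$ in Proposition 2.6, pass to the limit, and then let $\epsilon\to0$. ∎

**Corollary 2.8 (The order for all alphabets).** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $2\le k\le n/2$,*

$$c\,\frac{k^2}n\log\Big(1+\frac mn\Big)\le\Delta(k,n,m)\le16\,\frac{k^2}n\log\Big(1+\frac mn\Big).$$

*Proof.* With $r=\lceil n/8\rceil$ we have $n-k-2r+3\ge n/4$. The upper bound follows from Proposition 2.6 and the inequality $\log(1+8x)\le8\log(1+x)$.

By Theorem 2.1 there is an integer $K\ge2$ such that $\Delta(k,n,m)\ge\frac{k(k-1)}{4n}\log\frac mn$ whenever $n\ge Kk$ and $m\ge Kn$. If $m\ge K^2n$, monotonicity in $n$ gives

$$\Delta(k,n,m)\ge\Delta(k,Kn,m)\ge\frac{k(k-1)}{4Kn}\log\frac m{Kn}\ge\frac{k^2}{32Kn}\log\Big(1+\frac mn\Big).$$

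If $m<K^2n$, the bound (13) below, with $\ell=\min\{m,n\}$ colours, gives

$$\Delta(k,n,m)\ge\frac{k^2\min\{m,n\}}{16n^2}\ge\frac{k^2}{16K^2n}\log\Big(1+\frac mn\Big).\qquad∎$$

### 2.3 Examples

For small alphabets, no constraint is needed to attain the order in Corollary 2.8. The first example is the classical one; compare [7, 16], and [15] for the case of $n$ colours.

**Example 1.** Let $X_1^n$ be drawn without replacement from an urn of $n$ balls in which exactly $\ell\ge2$ colours occur. Let $R$ be the p.m.f. of $X_1$. We claim that, for every $\mu$,

$$D\big(P_{X_1^k}\|M_{k,\mu}\big)\ge D\big(P_{X_1^k}\|R^k\big)\ge\frac{(\ell-1)k(k-1)}{4n(n-1)}. \tag{13}$$

For any $Q$, the numbers $Q(x)/R(x)$ have average at most one over the $n$ balls. Maclaurin's inequality for elementary symmetric means then gives $\mathbb E\prod_{i\le k}Q(X_i)/R(X_i)\le1$. Integrating over $\mu$ and using Jensen's inequality, we get $\mathbb E\log[M_{k,\mu}(X_1^k)/R^k(X_1^k)]\le0$. This is the first inequality in (13).

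For the second, let $R_j$ be the conditional p.m.f. of $X_{j+1}$ given $X_1^j$. It has mean $R$, and

$$R_j(x)\le\frac n{n-j}R(x),\qquad\operatorname{Var}R_j(x)=\frac{jR(x)(1-R(x))}{(n-j)(n-1)}.$$

By Taylor's theorem, $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$. Therefore

$$\mathbb E\,D(R_j\|R)\ge\frac{n-j}{2n}\sum_x\frac{\operatorname{Var}R_j(x)}{R(x)}=\frac{j(\ell-1)}{2n(n-1)}.$$

Summing over $1\le j\le k-1$ gives (13).

The second example applies when $n$ is fixed. Its local distributions come from polynomial interpolation, in the manner of Blom's key distribution scheme [4].

**Example 2.** Fix $n\ge2$, and let $q\ge\max\{4,n\}$ be a power of two. The questions are the elements of $\mathbb F_q$. The answers are the polynomials over $\mathbb F_q$ of degree at most $n-2$, so $|A|=q^n$. For each unordered pair of distinct questions, impose the equation

$$a_s(t)+a_t(s)=b_{\{s,t\}}.$$

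For $|T|\le n$, let $\pi_T$ be uniform on the set $G_T$ of solutions of the equations within $T$. If $|T|\le n-1$ and $s\notin T$, extending a solution to $T\cup\{s\}$ prescribes $a_s$ at $|T|$ distinct points. This can always be done in exactly $q^{n-1-|T|}$ ways. So the family $\{\pi_T\}$ is well defined and consistent for every $b$.

Choose the $b_{\{s,t\}}$ independently and uniformly. The number of equations satisfied by a fixed assignment is binomial with mean less than $q/2$. By the Chernoff bound, it reaches $z=2nq\log q$ with probability at most $(eq/(2z))^z\le e^{-z}$. There are $q^{(n-1)q}<e^z$ assignments. So for some $b$, every assignment satisfies at most a fraction $4n\log q/(q-1)$ of the equations.

For this $b$, Lemma 2.2 with $k=2$ and Jensen's inequality, applied conditionally on $\xi_1\ne\xi_2$, give

$$\Delta(2,n,q^n)\ge\Big(1-\frac1q\Big)\log\frac{q-1}{4n\log q}. \tag{14}$$

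### 2.4 The exact coefficient for pairs

The coefficient of $\log m$ is $1/n$ in Example 2 and $1/(n-1)$ in (1). We close this gap using one further mixing measure, which is not among the $\mu_j$.

**Proposition 2.9.** *For all $n,m\ge2$ we have $\Delta(2,n,m)\le\log(4m)/n$. For each fixed $n\ge2$, as $m\to\infty$,*

$$\Delta(2,n,m)=\frac{\log m}n+O(\log\log m).$$

*Proof.* Condition on $X_3^n$. Write $P(x_1,x_2)$ for the resulting symmetric p.m.f. of $(X_1,X_2)$, and $P(\cdot|y)$ for its conditional laws, which belong to $\mathcal C$. The random p.m.f.

$$Q=\tfrac12\big[P(\cdot|X_1)+P(\cdot|X_2)\big]$$

also belongs to $\mathcal C$. Keep one cross term in $Q(x_1)Q(x_2)$, and then only the summands with $y_1=x_1$:

$$\mathbb E\big[Q(x_1)Q(x_2)\,\big|\,X_3^n\big]\ge\frac14\sum_{y_1,y_2}P(y_1,y_2)P(x_1|y_2)P(x_2|y_1)\ge\frac14P(x_1,x_2)\sum_yP(y|x_1)P(x_1|y).$$

By Jensen's inequality, the relative entropy between $P$ and the mixture on the left is at most

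$$\log4-\sum_{x,y}P(x,y)\log P(x|y).$$

Let $\mu$ be the unconditional law of $Q$. Averaging over $X_3^n$ and using convexity,

$$D\big(P_{X_1^2}\|M_{2,\mu}\big)\le\log4+h_{n-1}.$$

By (11), the measures $\mu_0,\ldots,\mu_{n-2}$ have errors at most $h_0-h_1,\ldots,h_{n-2}-h_{n-1}$. These $n$ bounds sum to $h_0+\log4\le\log(4m)$, so one of them is at most $\log(4m)/n$.

The lower bound follows from (14), with $q$ the largest power of two such that $q^n\le m$. ∎
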